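# Smoothness of the Optimal Attack and the Exact Price of Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness to adversarial attacks costs accuracy on clean data, even with unlimited samples and model capacity. Exact formulas for this cost are known for linear and Gaussian models. We determine it, including the leading constant, for generic smooth binary classification problems with a compact Bayes boundary. The results cover every dimension $d\ge2$ and every $L_p$ attack, as the radius $\varepsilon$ tends to zero. The cost is governed by how smoothly the optimal attack depends on the normal of the boundary. It has order $\varepsilon^2$ for $1<p<3$, order $\varepsilon^2\log(1/\varepsilon)$ for $p=3$, and order $\varepsilon^{5(p-1)/(3p-4)}$ for $3<p<\infty$. For $L_\infty$, $L_1$ and all other polyhedral norms it has order $\varepsilon^{5/3}$. We also obtain the whole limiting accuracy–robustness curve over all measurable classifiers. After rescaling, this curve does not depend on the distribution.

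## 1 Introduction

Classifiers trained in the usual way can be fooled by small perturbations of their inputs. Adversarial training [1] responds by minimizing the error under the worst perturbation of norm at most $\varepsilon$. This lowers accuracy on clean data. Part of the loss cannot be removed by more data or larger models, because the most robust classifier differs from the Bayes classifier [2, 3]. We call this part the price of robustness.

However, the size of the price is understood mainly in parametric models [4–7]. For a binary Gaussian mixture with a flat Bayes boundary, the price of $L_\infty$ robustness has order $\varepsilon^2$ [7]. For general distributions there are upper bounds on the distance between the two classifiers [8, 9], and a conditional description of the robust boundary for $L_2$ attacks [10]. To our knowledge, even the order of the price was unknown for a curved boundary under $L_\infty$ attacks.

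We solve this problem for small $\varepsilon$ using an idea of Kanai et al. [11]. To study the training loss, they regard the optimal attack as a function of the model parameter $\theta$. For a linear model, this function is Lipschitz away from the origin under the $L_2$ constraint, and it jumps on the hyperplanes $\theta_i=0$ under the $L_\infty$ constraint. A curved boundary is a family of linear models, with $\theta$ equal to the normal vector. Their observation therefore tells us whether the best attack on the Bayes classifier is a smooth deformation of the data.

First, we show that a smooth and nearly optimal attack limits what any classifier can gain by leaving the Bayes classifier. Next, we smooth the optimal attack in the best possible way and construct classifiers that match the resulting bound. Finally, we deduce the whole trade-off curve. In particular, the Bayes classifier has excess adversarial risk $(\Gamma+o(1))s(\varepsilon)$, and every optimal robust classifier has excess clean risk $((\gamma-1)\Gamma+o(1))s(\varepsilon)$. Here $\Gamma$ is an integral over the Bayes boundary or a submanifold of it, and $s,\gamma$ are as follows.

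| Attack norm | $s(\varepsilon)$ | $\gamma$ |
|---|---|---|
| $L_p$, $1<p<3$ | $\varepsilon^2$ | $2$ |
| $L_3$ | $\varepsilon^2\log(1/\varepsilon)$ | $2$ |
| $L_p$, $3<p<\infty$ | $\varepsilon^\gamma$ | $5(p-1)/(3p-4)$ |
| $L_\infty$, $L_1$, polyhedral | $\varepsilon^{5/3}$ | $5/3$ |

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Adversarial risk and the trade-off

Let $d\ge2$, and let $\rho_y$ be the density on $\mathbb R^d$ of class $y\in\{0,1\}$ multiplied by its prior. Put $\rho=\rho_0+\rho_1$ and $g=\rho_1-\rho_0$. Let $K$ be the closed unit ball of the attack norm, and let $h(\xi)=\max_{u\in K}\langle u,\xi\rangle$ be the dual norm. We write $|\cdot|$ for the Euclidean norm.

A classifier is the Borel set $A$ on which it predicts 1. Its adversarial risk is
$$R_\varepsilon(A)=\int_{A+\varepsilon K}\rho_0+\int_{A^c+\varepsilon K}\rho_1 .$$
The dilated sets are analytic, hence Lebesgue measurable. The clean risk is $R_0$.

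**Definition 1.** With $R^*_\varepsilon=\inf_AR_\varepsilon(A)$, the excess risks and the trade-off curve are
$$E(A)=R_0(A)-R_0^*,\qquad E_\varepsilon(A)=R_\varepsilon(A)-R^*_\varepsilon,\qquad F_\varepsilon(r)=\inf\{E_\varepsilon(A):E(A)\le r\}.$$

The following assumption holds throughout.

**Assumption 1.** There is a Bayes classifier $A_*$ with compact nonempty boundary $\Sigma$. On an open set $U\supset\Sigma$, the functions $\rho_0,\rho_1$ are $C^\infty$, $\nabla g\ne0$, and $A_*$ coincides with $\{g>0\}$.

No regularity is required away from $\Sigma$. On $\Sigma$ we have $\rho_0=\rho_1>0$, since at a common zero both gradients would vanish.

### 2.2 Geometry of the Bayes boundary

Let $\nu=\nabla g/|\nabla g|$. We equip $\Sigma$ with the measure $dm=d\mathcal H^{d-1}/|\nabla g|$ and write $\|\cdot\|_m$ for the $L^2(m)$ norm.

The flow $X(\sigma,t)$ of $\nabla g/|\nabla g|^2$, started at $\sigma\in\Sigma$, satisfies $g(X(\sigma,t))=t$. For small $t_0$ it gives smooth coordinates on the closure of $V=\{X(\sigma,t):|t|<t_0\}$, which lies in $U$. Functions on $\Sigma$ are extended to $V$ independently of $t$. On $V$ we set
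$$H=h(\nabla g),\qquad a=\arg\max_{u\in K}\langle u,\nabla g\rangle ,$$
the latter wherever the maximizer is unique. Thus $\pm\varepsilon a$ is the optimal attack on the linearized Bayes classifier.

Let $e_1,e_2,\dots$ be finitely many nonzero vectors. Except in Theorem 3, we use the standard basis. Put
$$g_i=\langle\nabla g,e_i\rangle,\qquad g_{ii}=e_i^\top\nabla^2g\,e_i,\qquad S_i=\{\sigma\in\Sigma:g_i(\sigma)=0\}.$$

**Assumption 2.** The tangential gradient $\nabla_\Sigma g_i$ does not vanish on $S_i$. Moreover, $\mathcal H^{d-2}(S_i\cap S_j)=0$ when $e_i,e_j$ are not parallel.

We then equip $S_i$ with $dm_i=d\mathcal H^{d-2}/(|\nabla g|\,|\nabla_\Sigma g_i|)$. Assumption 2 is generic in the following sense.

**Proposition 1.** Assumption 2 holds if the Gauss curvature of $\Sigma$ never vanishes. For any $\Sigma$, it holds after almost every rotation of the data.

### 2.3 Related work

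Javanmard et al. [4] and Dohmatob and Scetbon [5] characterize the trade-off in linear regression. Dobriban et al. [6] and Mousavi Hosseini et al. [7] treat Gaussian mixtures. Bahmani [12] gives a general inequality relating clean and adversarial risk. Zhang et al. [13] study statistical rates for nonparametric adversarial classification.

The closest work treats $R_\varepsilon-R_0$ as a nonlocal perimeter [14, 15]. García Trillos and Murray [10] derive the velocity of the optimal boundary for $L_2$ attacks. For $d\ge2$ their optimality result assumes that an evolution equation has regular solutions. The $L_2$ constant in our Theorem 1 is the one their velocity predicts, and we prove it without that assumption.

Morris and Murray [8] bound the Hausdorff distance to the Bayes classifier by $O(\varepsilon^{1/(d+2)})$. Morris, Murray and Stinson [9] improve this to $O(\sqrt\varepsilon)$ or $O(\varepsilon)$, depending on the regularity of the Bayes classifier. Disagreement within distance $r$ of $\Sigma$ costs $O(r^2)$ in clean risk. These rates thus correspond to upper bounds $O(\varepsilon)$ and $O(\varepsilon^2)$ on the price. We show that the generic $L_\infty$ price lies strictly between the two.

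Two of our tools have known origins. Bounding adversarial risk from below by fixing an attack is the easy direction of the duality in [16, 17]. Divergences of $K$-valued fields are standard in crystalline variational problems [18], and the flattening of extrema that appears in our classifiers is familiar from total variation denoising [19].

## 3 Smoothness of attacks and the price of robustness

For a classifier $A$ and $\lambda>0$, define
$$W(A)=[R_\varepsilon(A_*)-R_0(A_*)]-[R_\varepsilon(A)-R_0(A)],\qquad G_\varepsilon(\lambda)=\sup_A\{\lambda W(A)-E(A)\}.$$
The gain $G_\varepsilon(\lambda)$ is the largest improvement over $A_*$ in the objective $(1-\lambda)R_0+\lambda R_\varepsilon$. Section 4 recovers the trade-off from it. We fix $\lambda$, write $\tau=\lambda\varepsilon$, and let $\varepsilon\to0$.

**Lemma 1.** There is a constant $C_0$ with the following property. For each $\varepsilon$, let $v:V\to K$ be $C^1$ with $\varepsilon\|\nabla v\|_\infty\to0$, and put $\Delta=H-\langle v,\nabla g\rangle$. Suppose that functions $D,Z,M$ on $\Sigma$ satisfy
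$$\Delta(x)\le D(\sigma),\qquad |\operatorname{div}(\rho v)(x)-Z(\sigma)|+C_0\varepsilon(1+|\nabla v(x)|)^2\le M(\sigma)\tag{1}$$
for almost every $\sigma$ and all $x=X(\sigma,t)$ in the *layer* $|t|\le C_0\varepsilon(1+\|\nabla v\|_\infty)$. Then
$$G_\varepsilon(\lambda)\le(1+o(1))\Big[\tau\int\rho D\,dm+\frac{\tau^2}2\big(\|Z\|_m+2\|M\|_m\big)^2\Big]+O(\varepsilon^2).$$
The last term is $o(\varepsilon^2)$ if $h$ is $C^1$ away from the origin and $v\to a$ uniformly.

The first term in the bracket measures how far the attack is from optimal, and the second measures its roughness. For the opposite direction, we move the boundary to $\{g+\varphi=0\}$.

**Lemma 2.** Let $\varphi=\varphi_\varepsilon$ be bounded in $C^2(\Sigma)$, with $\|\varphi\|_\infty\to0$. Then
$$G_\varepsilon(\lambda)\ge\tau\int\rho\,[H-h(\nabla g+\nabla_\Sigma\varphi)]\,dm-\Big(\frac12+o(1)\Big)\|\varphi\|_m^2-O(\varepsilon^2+\varepsilon\|\varphi\|_m).$$

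### 3.1 Binary linear classification

Let $1<p\le\infty$, $1/p+1/q=1$, and $\alpha(z)=\operatorname{sign}(z)|z|^{q-1}$. The optimal $L_p$ attack on a linear classifier with parameter $\theta$ is, up to sign, $\varepsilon$ times
$$\|\theta\|_q^{1-q}\,(\alpha(\theta_1),\dots,\alpha(\theta_d)).$$
The cases $p=2,\infty$ are those in Lemmas 2 and 3 of [11]. The derivative $\alpha'$ is square integrable near zero exactly when $p<3$. In view of Lemma 1, this is where the behavior changes.

For $p>3$ we need the best smoothing of $\alpha$. Call $\psi:\mathbb R\to\mathbb R$ *admissible* if it has a Lipschitz derivative and equals $\alpha$ outside a bounded interval. For $p=\infty$, we also require $|\psi|\le1$ and read $|\psi|^p/p$ as zero. Define
$$Y(z)=\frac{|z|^q}q+\frac{|\psi(z)|^p}p-z\psi(z)\ge0,\qquad I(\psi)=\int_{\mathbb R}\Big(Y+\frac{\psi'^2}2\Big)dz,$$
$$I^*(\chi)=\int_{\mathbb R}\Big(\frac{|z|^q-|z+\chi'|^q}q-\frac{\chi^2}2\Big)dz .$$

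**Lemma 3.** For $3<p\le\infty$,
$$c_q:=\inf_{\psi\text{ admissible}}I(\psi)=\sup_{\chi\in C_c^\infty}I^*(\chi)\in(0,\infty).$$
For $p=\infty$, the value is $c_1=3^{5/3}/5$.

Here $\psi$ describes the smoothed attack, and $\chi$ describes the displacement of the boundary. The equality is what makes Lemmas 1 and 2 match.

### 3.2 General case

#### 3.2.1 Attacks with a square-integrable derivative

**Theorem 1.** Suppose that either

- (i) $h$ is $C^2$ away from the origin, which includes $L_p$ attacks with $1<p\le2$, or
- (ii) the attack is $L_p$ with $2<p<3$, and Assumption 2 holds.

Then
$$G_\varepsilon(\lambda)=(\Gamma\lambda^2+o(1))\,\varepsilon^2,\qquad \Gamma=\frac12\int_\Sigma\big(\operatorname{div}(\rho a)\big)^2dm<\infty .$$

For $L_2$ attacks, $a=\nu$, so $\operatorname{div}(\rho a)$ is a weighted mean curvature of $\Sigma$.

#### 3.2.2 Attacks without a square-integrable derivative

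**Theorem 2.** Consider $L_p$ attacks with $3\le p\le\infty$ under Assumption 2. Put $\gamma=5/(4-q)$ and $b=\rho H^{1-q}$. For $p>3$, let $s(\varepsilon)=\varepsilon^\gamma$. For $p=3$, let $s(\varepsilon)=\varepsilon^2\log(1/\varepsilon)$ and $c_{3/2}=1/10$. Then
$$G_\varepsilon(\lambda)=(\Gamma\lambda^\gamma+o(1))\,s(\varepsilon),\qquad \Gamma=c_q\sum_{i=1}^d\int_{S_i}b^\gamma|g_{ii}|^{2(\gamma-1)}\,dm_i>0 .$$

The whole leading term comes from the sets $S_i$. These are the points where the local linear classifier has $\theta_i=0$, the singular set identified in [11].

On curved boundaries, no norm has a worse order than $L_\infty$.

**Proposition 2.** If the Gauss curvature of $\Sigma$ never vanishes, then $G_\varepsilon(\lambda)=O(\varepsilon^{5/3})$ for every norm.

Every polyhedral norm, including $L_1$, attains this order.

**Theorem 3.** Let $K$ be a polytope with edges $[y_i-e_i,y_i+e_i]$, and let Assumption 2 hold for these $e_i$. Let $S_i^\circ\subset S_i$ be the set where the face of $K$ maximizing $\langle\cdot,\nabla g\rangle$ is exactly edge $i$. Then
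$$G_\varepsilon(\lambda)=(\Gamma\lambda^{5/3}+o(1))\,\varepsilon^{5/3},\qquad \Gamma=\frac15\sum_i\int_{S_i^\circ}(3\rho)^{5/3}|g_{ii}|^{4/3}\,dm_i>0 .$$

#### 3.2.3 Limitations of the analysis

The distribution, dimension and norm are fixed as $\varepsilon\to0$, and we do not quantify how small $\varepsilon$ must be. We treat two classes and compact boundaries. Boundaries with flat axis-parallel pieces violate Assumption 2, so Theorem 2 makes no claim about them. If $\operatorname{div}(\rho a)$ vanishes on $\Sigma$, Theorem 1 gives only $o(\varepsilon^2)$. For $3<p<\infty$, the constant $c_q$ is the value of a one-dimensional convex problem, and we have no closed form for it.

## 4 The accuracy–robustness curve

Theorems 1–3 all have the form $G_\varepsilon(\lambda)=(\Gamma\lambda^\gamma+o(1))s$ with $s=s(\varepsilon)$. This determines the trade-off.

**Theorem 4.** In the setting of any of Theorems 1–3:

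1. The Bayes classifier satisfies $E_\varepsilon(A_*)=(\Gamma+o(1))s$.
2. If $E_\varepsilon(A_\varepsilon)=o(s)$, then $E(A_\varepsilon)=((\gamma-1)\Gamma+o(1))s$. This applies to every choice of minimizers of $R_\varepsilon$.
3. If $\Gamma>0$ and $0<\lambda\le1$, then
$$\frac{F_\varepsilon\big((\gamma-1)\lambda^\gamma\,\Gamma s\big)}{\Gamma s}\longrightarrow 1-\gamma\lambda^{\gamma-1}+(\gamma-1)\lambda^\gamma .$$

For $1<p\le3$, the limiting curve is $\sqrt E+\sqrt{E_\varepsilon}=\sqrt{\Gamma s}$. For $L_\infty$ it is asymmetric. There, the clean accuracy lost by the optimal robust classifier is asymptotically two thirds of the robust accuracy it gains, whatever the distribution.

## 5 Example

Take $d=2$, equal priors, and classes $\mathcal N(0,I)$ and $\mathcal N(0,I/2)$. Then $\Sigma$ is the circle of radius $r=\sqrt{2\log2}$, on which $\rho=1/(4\pi)$ and $|\nabla g|=r/(8\pi)$. By Theorems 1, 2 and 4, the price of robustness is asymptotic to
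$$\frac{(3r-2/r)^2}8\,\varepsilon^2\approx0.420\,\varepsilon^2\quad(L_2),\qquad \frac{2\cdot6^{2/3}}{5\pi r}\,\varepsilon^{5/3}\approx0.357\,\varepsilon^{5/3}\quad(L_\infty).$$

The second exponent has a simple informal explanation. Cut an axis-parallel cap of width $w$ from the disk. This shortens the $L_1$ length of the boundary by about $w^2$, which saves adversarial risk of order $\varepsilon w^2$. It costs clean risk of order $w^5$. The two balance at $w\asymp\varepsilon^{1/3}$.

## 6 Conclusion

We determined the small-radius trade-off between accuracy and robustness for generic smooth distributions with a compact Bayes boundary, under all $L_p$ and polyhedral attacks. The price is $O(\varepsilon^2)$ when the optimal attack has a square-integrable derivative along the boundary, and it is larger in the remaining cases. A natural next step is to let the dimension grow as the radius shrinks.

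## References

[1] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[2] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. ICLR, 2019.

[3] H. Zhang, Y. Yu, J. Jiao, E. Xing, L. El Ghaoui, M. Jordan. Theoretically principled trade-off between robustness and accuracy. ICML, 2019.

[4] A. Javanmard, M. Soltanolkotabi, H. Hassani. Precise tradeoffs in adversarial training for linear regression. COLT, 2020.

[5] E. Dohmatob, M. Scetbon. Robust linear regression: phase-transitions and precise tradeoffs for general norms. arXiv:2308.00556.

[6] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

[7] A. Mousavi Hosseini, A. M. Abouei, M. H. Rohban. The interplay between distribution parameters and the accuracy-robustness tradeoff in classification. arXiv:2107.00247.

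[8] R. Morris, R. Murray. Uniform convergence of adversarially robust classifiers. arXiv:2406.14682.

[9] R. Morris, R. Murray, K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.

[10] N. García Trillos, R. Murray. Adversarial classification: necessary conditions and geometric flows. JMLR, 2022.

[11] S. Kanai, M. Yamada, H. Takahashi, Y. Yamanaka, Y. Ida. Smoothness analysis of adversarial training. arXiv:2103.01400.

[12] S. Bahmani. A fundamental accuracy–robustness trade-off in regression and classification. arXiv:2411.05853.

[13] Y. Zhang, J. Peng, Y. Yang. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347.

[14] L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. arXiv:2111.13613.

[15] L. Bungert, K. Stinson. Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. Calc. Var. PDE, 2024.

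[16] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[17] M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.

[18] G. Bellettini, M. Novaga, M. Paolini. On a crystalline variational problem, Part I. Arch. Ration. Mech. Anal., 2001.

[19] D. Strong, T. Chan. Edge-preserving and scale-dependent properties of total variation regularization. Inverse Problems, 2003.

## A Proofs

Constants may depend on the distribution, the norm, $\lambda$, and auxiliary functions fixed before $\varepsilon\to0$. By the coarea formula, $dx=J(\sigma,t)\,dt\,dm(\sigma)$ on $V$, with $J$ smooth and $J(\sigma,0)=1$. The extension of a function $\varphi$ on $\Sigma$ satisfies $\nabla\varphi=\nabla_\Sigma\varphi$ on $\Sigma$.

### A.1 Proof of Proposition 1

Since $g_i=|\nabla g|\langle\nu,e_i\rangle$, it suffices that $\nu:\Sigma\to\mathbb S^{d-1}$ be transverse to the great spheres cut out by $e_i^\perp$ and $e_i^\perp\cap e_j^\perp$. If the Gauss curvature never vanishes, $\nu$ is a local diffeomorphism, so this holds. In general, $(\sigma,Q)\mapsto Q\nu(\sigma)$ is a submersion on $\Sigma\times SO(d)$. The parametric transversality theorem gives the claim for almost every $Q$. ∎

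### A.2 Proof of Lemma 1

Multiply $v$ by a fixed smooth $[0,1]$-valued cutoff that has compact support in $V$ and equals 1 near $\Sigma$. This gives a $K$-valued field on $\mathbb R^d$, unchanged on the layer for small $\varepsilon$. The maps $T_\pm=\mathrm{id}\pm\varepsilon v$ are then diffeomorphisms. Put
$$\tilde\rho_0=(\rho_0\circ T_-)\det\nabla T_-,\qquad \tilde\rho_1=(\rho_1\circ T_+)\det\nabla T_+,\qquad \tilde R(A)=\int_A\tilde\rho_0+\int_{A^c}\tilde\rho_1 .$$
Since $T_-(A)\subset A+\varepsilon K$ and $T_+(A^c)\subset A^c+\varepsilon K$, we have $\tilde R\le R_\varepsilon$.

Let $k=\tilde\rho_1-\tilde\rho_0-g$. Using $E(A)=-\int(1_A-1_{A_*})g$, we obtain
$$\lambda W(A)-E(A)\le\lambda[R_\varepsilon(A_*)-\tilde R(A_*)]+\int(1_A-1_{A_*})(g+\lambda k).\tag{2}$$

*The integral in (2).* Outside $V$ we have $k=0$. Inside $V$, Taylor expansion gives
$$k=\varepsilon\operatorname{div}(\rho v)+O\big(\varepsilon^2(1+|\nabla v|)^2\big).$$
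For large $C_0$, the integrand is therefore nonpositive almost everywhere outside the layer. On the layer, $|k-\varepsilon Z|\le\varepsilon M$. Hence the integrand is at most $(t+\tau(M+Z))_+$ for $t\le0$, and at most $(-t+\tau(M-Z))_+$ for $t>0$. Integrating these bounds in $t$ gives at most $\tau^2(|Z|+2M)^2/2$. Since $J=1+o(1)$ on the layer, this yields the second term of the lemma.

*The bracket in (2).* Its class-0 part is the integral of $\tilde\rho_0$ over the points $x\notin A_*$ with $T_-(x)\in A_*+\varepsilon K$. For such $x$, some $u\in K$ has $x+\varepsilon(u-v(x))\in A_*$. Thus $x=X(\sigma,t)$ lies in the layer, and
$$0\le-t\le\varepsilon\Delta(x)+\Big[C\varepsilon^2|u-v(x)|^2-\varepsilon\big(H(x)-\langle u,\nabla g(x)\rangle\big)\Big].$$
The expression in square brackets is at most some $r_\varepsilon=O(\varepsilon^2)$, with $r_\varepsilon\ge0$. It can be positive only if $H-\langle u,\nabla g\rangle=O(\varepsilon)$. When $h$ is $C^1$, the maximizer is unique, and compactness then forces $u=a(x)+o(1)$ uniformly. So we can take $r_\varepsilon=o(\varepsilon^2)$ if also $v\to a$.

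On the layer, $\tilde\rho_0J=(1+o(1))\rho_0(\sigma)$. The class-0 part is therefore at most $(1+o(1))\int\rho_0(\varepsilon D+r_\varepsilon)\,dm$. The class-1 part is symmetric, and adding the two proves the lemma. ∎

### A.3 Proof of Lemma 2

Let $f=g+\varphi$. Let $A_\varphi$ equal $\{f>0\}$ in $V$ and $A_*$ outside $V$. Since $f(X(\sigma,t))=t+\varphi(\sigma)$, integrating $|t|J$ between $0$ and $-\varphi$ gives $E(A_\varphi)=(\frac12+o(1))\|\varphi\|_m^2$.

The maximum and minimum of $f$ on $x+\varepsilon K$ are $f(x)\pm\varepsilon h(\nabla f(x))+O(\varepsilon^2)$. Points whose prediction can be changed therefore have $|t|=O(\varepsilon+|\varphi(\sigma)|)$. At these points, $h(\nabla f)$ and $\rho_yJ$ differ from their values at $\sigma$ by $O(\varepsilon+|\varphi(\sigma)|)$. Integrating in $t$ on each side of $-\varphi(\sigma)$ gives
$$R_\varepsilon(A_\varphi)-R_0(A_\varphi)=\varepsilon\int\rho\,h(\nabla g+\nabla_\Sigma\varphi)\,dm+O(\varepsilon^2+\varepsilon\|\varphi\|_m).$$
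Subtracting this from the same formula with $\varphi=0$ gives $W(A_\varphi)$ and proves the lemma. ∎

### A.4 Proof of Lemma 3

Young's inequality gives $|z+\chi'|^q/q\ge(z+\chi')\psi-|\psi|^p/p$. Integrating by parts,
$$I^*(\chi)\le\int\Big(Y+\chi\psi'-\frac{\chi^2}2\Big)\le I(\psi)<\infty .$$
If $\chi\ne0$ is even, nonnegative and nonincreasing in $|z|$, then $I^*(\eta\chi)/\eta\to-\int\alpha\chi'>0$ as $\eta\downarrow0$. So the supremum is positive. By mollification, it is unchanged if we allow Lipschitz $\chi$ with compact support.

For $p=\infty$, let $L=3^{1/3}$, $\chi=(L^2-z^2)_+/2$, and $\psi(z)=\int_0^z\chi$. Then $\psi$ is admissible, and
$$I(\psi)=I^*(\chi)=L^2-2L^5/15=3^{5/3}/5 .$$

For $3<p<\infty$ and $L\ge1$, minimize the integral of $Y+\psi'^2/2$ over $H^1(-L,L)$, subject to $\psi(\pm L)=\pm L^{q-1}$. Call the minimum $I_L$. Extending the minimizer by $\alpha$ and rounding the two corners shows that $\inf I\le I_L$.

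By strict convexity the minimizer is odd, and it solves $\psi''=|\psi|^{p-2}\psi-z$. At a positive maximum of $\psi-\alpha$ in $(0,L)$ we would have $\psi''>0>\alpha''$, which is impossible. Hence $\psi\le\alpha$ on $[0,L]$, and the equation shows that $\psi$ is concave there. These two facts give $0<\psi'(L)\le L^{q-2}$.

Set $\chi=\psi'$ on $[-L,L]$, and let $\chi$ decrease linearly to zero at $\pm2L$. On $[-L,L]$, Young's inequality is an equality, so this interval contributes $I_L-2L^{q-1}\psi'(L)$ to $I^*(\chi)$. On the rest, $|z+\chi'|\le|z|$, so the contribution is at least $-L^{2q-3}$. Therefore $I^*(\chi)\ge\inf I-3L^{2q-3}$. Since $q<3/2$, letting $L\to\infty$ finishes the proof. ∎

### A.5 Two tools for Theorems 1–3

**Integrals near $S_i$.** Under Assumption 2, $g_i$ is a coordinate on a neighborhood of $S_i$ in $\Sigma$. The coarea formula gives $m(|g_i|\le w)=O(w)$, and shows that $|g_i|^{-\beta}$ is integrable for $\beta<1$. It also gives, for continuous $F$ and $w\to0$,
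$$\frac1w\int F(\sigma,g_i/w)\,dm\to\int_{S_i}\int_{\mathbb R}F(\sigma,z)\,dz\,dm_i\quad\text{if }|F|\le C(1+|z|)^{-\beta},\ \beta>1,\tag{3}$$
$$\int_{|g_i|>w}\frac{F(\sigma)}{|g_i|}\,dm=\Big(2\int_{S_i}F\,dm_i+o(1)\Big)\log\frac1w .\tag{4}$$
Each $S_i$ is nonempty, since it contains the maximizers on $\Sigma$ of $\langle\xi,\cdot\rangle$ for any nonzero $\xi\perp e_i$.

Put $\omega_i=(|g_i|+w)^{q-2}$. By (3) and (4), $\|\omega_i\|_m^2$ has order $w^{2q-3}$ for $q<3/2$, and order $\log(1/w)$ for $q=3/2$. In both cases, for the standard basis,
$$\int\omega_i\omega_j\,dm=o(\|\omega_i\|_m\|\omega_j\|_m)\qquad(i\ne j).\tag{5}$$
Indeed, the measures $\omega_i^2m/\|\omega_i\|_m^2$ converge weakly to the normalized measures $m_i$, which are mutually singular. Choose a continuous $\zeta:\Sigma\to[0,1]$ with $\int\zeta\,dm_i$ and $\int(1-\zeta)\,dm_j$ arbitrarily small. Splitting the integral with $\zeta$ and $1-\zeta$ and applying Cauchy–Schwarz gives (5).

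**A smoothed $L_p$ attack.** Let $2<p\le\infty$ and $w=\varepsilon^{1/(4-q)}$, so that
$$\varepsilon w^{q+1}=\varepsilon^2w^{2q-3}=w^5 .$$
Fix an admissible $\psi$ and smooth positive functions $\kappa_i$ on $\Sigma$. Define
$$w_i=w\kappa_i,\qquad \tilde v_i=w_i^{q-1}\psi(g_i/w_i),\qquad N=\|\tilde v\|_p,\qquad v=\tilde v/N .$$
Then $\tilde v_i=\alpha(g_i)$ unless $|g_i|\le Cw$, and
$$\nabla\tilde v_i=w_i^{q-2}\psi'(g_i/w_i)\nabla g_i+O(1)=O(\omega_i).$$
For $p=\infty$, we have $N=1$ when $w$ is small. For $p<\infty$, we have $N=H^{q-1}+O(w^q)$, and $\nabla N=O(1)$ because $|\tilde v_i|^{p-1}=O(|g_i|+w)$. Thus $|\nabla v|=O(\sum_i\omega_i)$, and the layer of Lemma 1 has thickness $O(\varepsilon w^{q-2})=O(w^2)$.

For $p<\infty$, both $N^p$ and $\langle\tilde v,\nabla g\rangle$ equal $H^q+O(w^q)$. Expanding $\langle\tilde v,\nabla g\rangle(N^p)^{-1/p}$ to first order in these differences gives
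$$\Delta=H^{1-q}\sum_iw_i^q\,Y(g_i/w_i)+O(w^{2q}).$$
For $p=\infty$ this holds with no error term. In both cases, $\Delta=0$ unless $\min_i|g_i|\le Cw$.

Across the layer, $g_i$ and $\kappa_i$ change by $O(w^2)$. Hence $\omega_i$ changes by a bounded factor, $Y(g_i/w_i)$ changes by $O(w)$, and $w_i^{q-2}\psi'(g_i/w_i)$ changes by $O(w\omega_i)$. With $b=\rho H^{1-q}$, condition (1) therefore holds for
$$\begin{aligned}D&=H^{1-q}\sum_iw_i^q\,Y(g_i/w_i)+o(w^q)\,1_{\{\min_i|g_i|\le Cw\}},\\ Z&=b\sum_ig_{ii}\,w_i^{q-2}\psi'(g_i/w_i),\qquad M=C+o(1)\sum_i\omega_i .\end{aligned}\tag{6}$$
In particular, $\tau\int\rho D\,dm=O(w^5)$.

### A.6 Proof of Theorem 1

Put $Z_*=\operatorname{div}(\rho a)$.

*Upper bound.* In case (i), apply Lemma 1 with $v=a$, $D=0$ and $Z=Z_*$. Uniform continuity allows $M=o(1)$.

In case (ii), use the field $v$ and the function $D$ of Section A.5. Then $v\to a$ uniformly, and $w^5=o(\varepsilon^2)$ because $q>3/2$. Take $Z=Z_*$, and let $M$ be the smallest function allowed by (1). Near any $\sigma\notin\bigcup_iS_i$, we have $v=a$ for small $w$, so $M(\sigma)\to0$. Both $M$ and $|Z_*|$ are at most $C\sum_i|g_i|^{q-2}$, which lies in $L^2(m)$. Thus $\|M\|_m\to0$.

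In both cases, Lemma 1 gives $G_\varepsilon(\lambda)\le\tau^2\|Z_*\|_m^2/2+o(\varepsilon^2)$.

*Lower bound.* Fix $u\in C^\infty(\Sigma)$ and take the classifier $A_{\varepsilon u}$ of Section A.3. If $x+\varepsilon y$ maximizes $g+\varepsilon u$ on $x+\varepsilon K$, then $H-\langle y,\nabla g\rangle=O(\varepsilon)$, so $y=a+o(1)$ uniformly. Likewise, minimizers have $y=-a+o(1)$. With $B=a^\top\nabla^2g\,a/2$, the maximum and minimum are
$$g+\varepsilon(u\pm H)+\varepsilon^2(B\pm\langle\nabla u,a\rangle)+o(\varepsilon^2).$$
Write a prime for $\partial_t$ at $t=0$, and note that $H$ is $C^1$. Along the flow line through $\sigma$, the maximum and minimum have the sign of $t-t_\pm$ outside an interval of length $o(\varepsilon^2)$, where
$$t_\pm=-\varepsilon(u\pm H)+\varepsilon^2\big[(H\pm u)H'-B\mp\langle\nabla u,a\rangle\big].$$
Consequently, with oriented integrals,
$$R_\varepsilon(A_{\varepsilon u})-R_0^*=\int\Big(\int_{t_+}^0\rho_0J\,dt+\int_0^{t_-}\rho_1J\,dt\Big)dm+o(\varepsilon^2).$$
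Insert $2\rho_1J=\rho+t(\rho J)'+t+O(t^2)$ and $2\rho_0J=\rho+t(\rho J)'-t+O(t^2)$. The right side becomes
$$\varepsilon\int\rho H\,dm+\varepsilon^2\int\Big[\rho\langle\nabla u,a\rangle-u(\rho JH)'+\frac{H^2+u^2}2\Big]dm+o(\varepsilon^2).\tag{7}$$

For a $C^1$ field $v$, apply the divergence theorem to $u\rho v$ on $\{0<t<r\}$ and differentiate at $r=0$. This gives
$$\int u\operatorname{div}(\rho v)\,dm=\int\big[u(\rho J\langle v,\nabla g\rangle)'-\rho\langle\nabla u,v\rangle\big]dm .$$
The identity holds for $v=a$. This is immediate in case (i). In case (ii), it follows by applying the identity to the smoothed field and using the domination above.

Since $E(A_{\varepsilon u})=\varepsilon^2\|u\|_m^2/2+o(\varepsilon^2)$, comparing (7) with the case $u=0$ yields
$$\lambda W(A_{\varepsilon u})-E(A_{\varepsilon u})=\varepsilon^2\int\Big(\lambda uZ_*-\frac{u^2}2\Big)dm+o(\varepsilon^2).$$
Let $\varepsilon\to0$, and then let $u\to\lambda Z_*$ in $L^2(m)$. ∎

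### A.7 Proof of Theorem 2

*Positivity.* Let $\sigma$ maximize the second coordinate on $\Sigma$. Then $\sigma\in S_1$, the vector $e_1$ is tangent to $\Sigma$ at $\sigma$, and $\nabla^2g(\sigma)$ is semidefinite on the tangent space. If $g_{11}(\sigma)=0$, semidefiniteness would give $\nabla_\Sigma g_1(\sigma)=0$, contrary to Assumption 2. Hence $\Gamma>0$.

*Upper bound for $p>3$.* Here $s=w^5$ and $\varepsilon^2=o(s)$. Apply Lemma 1 with (6). We have $\varepsilon^2\|M\|_m^2=o(s)$, and the cross terms in $\|Z\|_m^2$ are negligible by (5). By (3),
$$\limsup\frac{G_\varepsilon(\lambda)}s\le\sum_i\int_{S_i}\Big[\lambda b\,\kappa_i^{q+1}\!\int Y+\frac{\lambda^2b^2g_{ii}^2\,\kappa_i^{2q-3}}2\int\psi'^2\Big]dm_i.\tag{8}$$
Put $k_i=(\lambda bg_{ii}^2)^{1/(4-q)}$. If $\kappa_i\ge k_i$, the bracket is at most $\lambda b\kappa_i^{q+1}I(\psi)$. Let $\kappa_i\to k_i$ uniformly from above, and note that
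$$\lambda b\,k_i^{q+1}=\lambda^\gamma b^\gamma|g_{ii}|^{2(\gamma-1)}.\tag{9}$$
Taking the infimum over $\psi$ gives $\limsup G_\varepsilon(\lambda)/s\le\Gamma\lambda^\gamma$.

*Lower bound for $p>3$.* Let $O_i\subset\Sigma$ be the open set where $g_{ii}\ne0$ and $g_j\ne0$ for all $j\ne i$. Fix $\chi\in C_c^\infty(\mathbb R)$, smooth $\kappa_i>0$, and $\zeta_i\in C_c^\infty(O_i,[0,1])$. Put
$$z_i=g_i/w_i,\qquad\varphi_i=\frac{\zeta_iw_i^2}{g_{ii}}\,\chi(z_i),\qquad\varphi=\sum_i\varphi_i .$$
For small $w$, the $\varphi_i$ have disjoint supports of measure $O(w)$. Moreover $\varphi=O(w^2)$, $\nabla\varphi=O(w)$ and $\nabla^2\varphi=O(1)$. So Lemma 2 applies, with error terms $o(s)$.

Since $\langle e_i,\nabla_\Sigma g_i\rangle=g_{ii}+O(|g_i|)$, on the support of $\varphi_i$ we have
$$\langle e_i,\nabla g+\nabla\varphi\rangle=w_i\big(z_i+\zeta_i\chi'(z_i)+O(w)\big).$$
Let $h_i(\xi)$ be the $L_q$ norm of the coordinates of $\xi$ other than $\xi_i$. It is smooth near the values of $\nabla g$ on $\operatorname{supp}\zeta_i$, and there
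$$h(\xi)=h_i(\xi)+h_i(\xi)^{1-q}|\xi_i|^q/q+O(|\xi_i|^{2q}).\tag{10}$$
Taylor expansion and integration by parts on $\Sigma$ give
$$\int\rho\,[h_i(\nabla g+\nabla\varphi_i)-h_i(\nabla g)]\,dm=O\Big(\int(|\varphi_i|+|\nabla\varphi_i|^2)\,dm\Big)=O(w^3)=o(w^{q+1}).$$
In the second term of (10), $h_i^{1-q}=H^{1-q}+o(1)$ on the support of $\varphi_i$. Lemma 2 and (3) now give
$$\liminf\frac{G_\varepsilon(\lambda)}s\ge\sum_i\int_{S_i}\int_{\mathbb R}\Big[\lambda b\kappa_i^{q+1}\frac{|z|^q-|z+\zeta_i\chi'|^q}q-\frac{\kappa_i^5\zeta_i^2\chi^2}{2g_{ii}^2}\Big]dz\,dm_i .$$
Let $\kappa_i\to k_i$ uniformly. Since $k_i^5/g_{ii}^2=\lambda bk_i^{q+1}$ on $O_i$, the right side tends to $\sum_i\int\lambda bk_i^{q+1}I^*(\zeta_i(\sigma)\chi)\,dm_i$. Next let $\zeta_i\uparrow1_{O_i}$. By Assumption 2, $k_i=0$ at $m_i$-almost every point outside $O_i$. The supremum over $\chi$ then gives $\Gamma\lambda^\gamma$, by (9) and Lemma 3.

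*Upper bound for $p=3$.* Now $w=\varepsilon^{2/5}$. Use (6) with $\kappa_i=1$. The term with $D$ is $O(\varepsilon^2)$, and $\|M\|_m^2=o(\log(1/w))$. For $|g_i|>Cw$, the $i$-th term of $Z$ equals $\frac12bg_{ii}|g_i|^{-1/2}$. On $\{|g_i|\le Cw\}$, its squared integral is $O(1)$. By (4) and (5),
$$\|Z\|_m^2=\Big(\frac12\sum_i\int_{S_i}b^2g_{ii}^2\,dm_i+o(1)\Big)\log\frac1w .$$
Lemma 1 gives the constant $\frac12\cdot\frac12\cdot\frac25=\frac1{10}$.

*Lower bound for $p=3$.* Fix smooth functions $\beta_i$ on $\Sigma$ whose supports avoid $\bigcup_{j\ne i}S_j$, and put
$$\varphi=\tau\sum_i\beta_i\,(g_i^2+w^2)^{-1/4}.$$
Then $\|\varphi\|_{C^1}=O(w)$ and $\|\varphi\|_{C^2}=O(\varepsilon w^{-5/2})=O(1)$. Since $\nabla h$ is locally $\frac12$-Hölder away from the origin,
$$h(\nabla g+\nabla\varphi)\le H+\langle a,\nabla\varphi\rangle+C|\nabla\varphi|^{3/2}.$$
The last term is negligible in Lemma 2, because
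$$\varepsilon\int|\nabla\varphi|^{3/2}dm\le C\varepsilon^{5/2}\sum_i\int(|g_i|+w)^{-9/4}dm=O(\varepsilon^{5/2}w^{-5/4})=O(\varepsilon^2).$$
The components $\rho a_j=b\,\alpha(g_j)$ lie in $W^{1,1}(\Sigma)$. Integration by parts gives
$$-\int\rho\langle a,\nabla\varphi\rangle\,dm=\int\varphi\Big(\frac12\sum_jb\,g_{jj}|g_j|^{-1/2}+O(1)\Big)dm .$$
By the choice of supports, all terms in Lemma 2 involving two different indices are $O(\varepsilon^2)$. The diagonal terms contain $(g_i^2+w^2)^{-1/4}|g_i|^{-1/2}$ or $(g_i^2+w^2)^{-1/2}$. Each differs from $1_{\{|g_i|>w\}}/|g_i|$ by $O(1)$ in $L^1(m)$. So (4) gives
$$\liminf\frac{G_\varepsilon(\lambda)}s\ge\frac{2\lambda^2}5\sum_i\int_{S_i}(\beta_i\,b\,g_{ii}-\beta_i^2)\,dm_i .$$
By Assumption 2, we can let $\beta_i\to bg_{ii}/2$ in $L^2(m_i)$. This gives the constant $1/10$. ∎

### A.8 Proof of Proposition 2

Let $w=\varepsilon^{1/3}$. Let $h_w$ be the convolution of $h$ with a standard mollifier supported in the ball of radius $w$. Put $v^0=\nabla h_w(\nu)$, which takes values in $K$. Let $\operatorname{osc}(\xi)$ be the diameter of the set of all subgradients of $h$ on the closed ball $B(\xi,2w)$. For $|\xi'-\xi|\le w$,
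$$|\nabla^2h_w(\xi')|\le C\operatorname{osc}(\xi)/w,\qquad h(\xi')-\langle\nabla h_w(\xi'),\xi'\rangle\le w\operatorname{osc}(\xi).$$
The first bound follows by subtracting a fixed subgradient before differentiating the mollifier. For the second, let $u',u''$ be subgradients at $\xi',\xi''$, and average over $\xi''$ the inequality
$$h(\xi')-\langle u'',\xi'\rangle\le\langle u'-u'',\xi'-\xi''\rangle .$$
The layer has thickness $O(w^2)$. So (1) holds with $D=Cw\operatorname{osc}(\nu)$, $Z=0$ and $M=C(1+\operatorname{osc}(\nu)/w)$.

We claim that $\int_{\mathbb S^{d-1}}\operatorname{osc}=O(w)$. Put $r=3\sqrt d\,w$ and
$$Q(\xi)=\sum_j[h(\xi+re_j)+h(\xi-re_j)-2h(\xi)].$$
Let $l$ be a supporting affine function of $h$ at $\xi$. By convexity, $0\le h-l\le Q(\xi)$ on the convex hull of the points $\xi\pm re_j$, which contains $B(\xi,3w)$. Hence $\operatorname{osc}(\xi)\le2Q(\xi)/w$.

Since $h$ is convex and Lipschitz, the $j$-th term of $Q$ has integral $O(r^2)$ along each line parallel to $e_j$. So $\operatorname{osc}$ has integral $O(w)$ over the unit ball. Homogeneity of $h$ gives $\operatorname{osc}(\xi)\le\operatorname{osc}(c\xi)$ for $\frac12\le c\le1$, which proves the claim.

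The Gauss map is a local diffeomorphism on a compact manifold, so it carries $m$ to a measure with bounded density. As $\operatorname{osc}$ is bounded, Lemma 1 gives $G_\varepsilon(\lambda)=O(\varepsilon w^2+\varepsilon^2/w)=O(\varepsilon^{5/3})$. ∎

### A.9 Proof of Theorem 3

Set $q=1$, $b=\rho$ and $w=\varepsilon^{1/3}$. Let $\Omega_i\subset V$ be the open set where every vertex maximizing $\langle\cdot,\nabla g\rangle$ is an endpoint of edge $i$. Then $S_i^\circ=S_i\cap\Omega_i$, and the sets $S_i^\circ$ are disjoint. For $x\in\Omega_i$ and $\xi$ near $\nabla g(x)$,
$$h(\xi)=\langle y_i,\xi\rangle+|\langle e_i,\xi\rangle|.\tag{11}$$

*Lower bound.* Use the construction of Section A.7 with $O_i=\Sigma\cap\Omega_i\cap\{g_{ii}\ne0\}$. The supports of the $\varphi_i$ shrink toward disjoint compact subsets of the $S_i^\circ$, so they are disjoint for small $w$. Formula (11) is (10) with $\xi_i=\langle e_i,\xi\rangle$, a linear $h_i$, and no remainder. The same computation gives $\liminf G_\varepsilon(\lambda)/\varepsilon^{5/3}\ge\Gamma\lambda^{5/3}$.

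For positivity, choose $\xi$ whose maximizing face is an edge, and let $\sigma$ maximize $\langle\xi,\cdot\rangle$ on $\Sigma$. Since $K=-K$, this point lies in some $S_i^\circ$. The semidefiniteness argument of Section A.7 gives $g_{ii}(\sigma)\ne0$.

*Upper bound.* Let $\hat S_i\subset S_i$ be the compact set where the maximizing face contains edge $i$. A face of dimension at least two also contains an edge not parallel to $e_i$. Thus $m_i(\hat S_i\setminus S_i^\circ)=0$ by Assumption 2.

Fix $\psi$, the functions $\kappa_i$, and $\eta>0$. Choose smooth $[0,1]$-valued cutoffs $\zeta_i$ with disjoint compact supports in $\Omega_i$. We require $\zeta_i=1$ near the closure of a relatively open set $P_i\subset\Sigma$ with $m_i(\hat S_i\setminus P_i)\le\eta$. With $v^0$ from Section A.8, define the $K$-valued field
$$v=\sum_i\zeta_i\big(y_i+\psi(g_i/w_i)e_i\big)+\Big(1-\sum_i\zeta_i\Big)v^0 .$$
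For small $w$, we have $\Delta\le Cw$ and $|\nabla v|\le C/w$, with $C$ independent of $\eta$.

On $P_i$, condition (1) holds with the $i$-th terms of (6). By (3), their contribution is bounded by (8) with $S_i^\circ$ in place of $S_i$.

Let $B_w$ be the set of $\sigma\notin\bigcup_iP_i$ over which $\Delta$ or $\nabla v$ is nonzero somewhere in the layer. The field $v$ is locally equal to the optimal vertex, except in two situations:

- $\nu$ is within $w$ of the normal cone of some edge $i$;
- the point lies in $\operatorname{supp}\zeta_i$ and $|g_i|\le Cw$.

By compactness, each $\sigma\in B_w$ therefore satisfies $|g_i(\sigma)|\le Cw$ and $\operatorname{dist}(\sigma,\hat S_i\setminus P_i)=o(1)$ for some $i$. The coarea formula gives $m(B_w)\le C(\eta+o(1))w$.

Outside $\bigcup_iP_i$, take $D=Cw1_{B_w}$, $Z=0$ and $M=C(1+1_{B_w}/w)$. In Lemma 1, these terms add $O(\sqrt\eta)$ to the bound on $\limsup G_\varepsilon(\lambda)/\varepsilon^{5/3}$. Let $\eta\to0$, and optimize over $\kappa_i$ and $\psi$ as after (8). ∎

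### A.10 Proof of Theorem 4

From the definitions,
$$E_\varepsilon(A)=G_\varepsilon(1)-W(A)+E(A).\tag{12}$$
Taking $A=A_*$ proves part 1.

Suppose that $A_\varepsilon$ attains $G_\varepsilon(\lambda_0)$ up to $o(s)$. For each fixed $\lambda>0$,
$$(\lambda-\lambda_0)W(A_\varepsilon)\le G_\varepsilon(\lambda)-G_\varepsilon(\lambda_0)+o(s)=\big(\Gamma(\lambda^\gamma-\lambda_0^\gamma)+o(1)\big)s .$$
Let $\varepsilon\to0$, and then let $\lambda\to\lambda_0$ from each side. We obtain
$$W(A_\varepsilon)/s\to\gamma\Gamma\lambda_0^{\gamma-1},\qquad E(A_\varepsilon)/s\to(\gamma-1)\Gamma\lambda_0^\gamma.\tag{13}$$
The case $\lambda_0=1$ is part 2.

For part 3, let $0<\lambda\le1$ and $E(A)\le(\gamma-1)\lambda^\gamma\Gamma s$. Then
$$W(A)-E(A)\le\frac{G_\varepsilon(\lambda)}\lambda+\Big(\frac1\lambda-1\Big)E(A)\le\big(\gamma\lambda^{\gamma-1}-(\gamma-1)\lambda^\gamma+o(1)\big)\Gamma s .$$
With (12), this gives the lower bound on $F_\varepsilon$.

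For $0<\lambda_0<\lambda$, the classifiers in (13) satisfy the constraint on $E$ once $\varepsilon$ is small. Substituting them into (12) and letting $\lambda_0\uparrow\lambda$ gives the matching upper bound. ∎
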